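# Necessary and Sufficient Conditions for Sub-linear Regret on Every Family of Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterise the algorithms that achieve sub-linear regret on an arbitrary family of finite-armed bandits, assuming only that rewards have finite means. Two conditions are together necessary and sufficient. The first, $D1$, allows arms to be abandoned only on evidence that rules out every instance on which this would be a mistake. The second, $D2$, requires play to be nearly greedy among the remaining arms. For rewards with more than two moments, an integral test determines exactly how much tolerance "nearly greedy" must allow. These results extend a theorem of Kalyanakrishnan on Bernoulli arms with means below 1, and correct it when optimal arms are tied. We also identify all families on which that theorem holds as stated, and determine which sets of arms a successful algorithm can abandon.

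## 1 Stochastic Multi-armed Bandits

Let $A$ be a set of $n\ge2$ arms. An *instance* $I=(I_a)_{a\in A}$ gives each arm a Borel probability law on $\mathbb R$ with finite mean $p_a(I)$. An arm is *optimal* if its mean is $p_\star(I)=\max_a p_a(I)$. It is *tied* if it is one of at least two optimal arms. On round $t=0,1,\dots$, an algorithm $L$ chooses an arm $a^t$ as a measurable function of the history and a private random seed $\xi$. It then receives a fresh reward $r^t$ drawn from $I_{a^t}$. Its regret is

$$R^T_{L,I}=p_\star(I)T-\sum_{t=0}^{T-1}\mathbb E_{L,I}[r^t].$$

A *family* $\mathcal M$ is any non-empty set of instances. In particular, the law of one arm may constrain the laws of the others, and different laws may be mutually singular. We say that $L$ *succeeds* on $\mathcal M$ if $R^T_{L,I}=o(T)$ for every $I\in\mathcal M$.

Kalyanakrishnan [1] considers the following two conditions, which are bandit versions of "greedy in the limit with infinite exploration" [2].

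- $C1(L,I)$: almost surely, every arm is pulled infinitely often.
- $C2(L,I)$: the expected fraction of rounds on which all arms have been tried and an arm of highest empirical mean is pulled tends to 1.

Theorem 1 of [1] states that, on the Bernoulli family with means in $[0,1)^n$, an algorithm succeeds if and only if both conditions hold on every instance. The necessity of $C1$ for Bernoulli arms also appears in Boone [3, Proposition 21].

Neither condition is necessary in general. It is observed in [1] that $C1$ ceases to be necessary once a mean of 1 is allowed. We shall see that $C2$ is unnecessary even on $[0,1)^n$. The proof of Lemma 3 of [1] assumes that when the empirical leaders are optimal, all other arms are non-optimal, and this fails under ties.

For more general families, the closest work characterises the success of one algorithm, namely the greedy one [4], or the existence of an asymptotically optimal algorithm [5]. Our aim is to describe *all* successful algorithms on *every* family. The resulting theorems are collected in Section 3.4.

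## 2 Notation and Background

### 2.1 Survivors and Negligible Rounds

We generate rewards from a table of independent variables $X_{a,k}\sim I_a$, where the $k$-th pull of arm $a$ returns $X_{a,k}$. We omit $I$ and $L$ from the notation when they are clear.

- $\bar X_{a,u}$ is the average of $X_{a,1},\dots,X_{a,u}$, with $\bar X_{a,0}=0$.
- $u_a^t$ is the number of pulls of $a$ before round $t$, and $\hat p_a^t=\bar X_{a,u_a^t}$.
- $S$ is the random, non-empty set of arms pulled infinitely often. Its members are *survivors*, and the other arms are *abandoned*.
- $B$ always denotes a non-empty subset of $A$. A *sweep* of $B$ pulls each arm of $B$ once, and its rewards have law $I_B=\bigotimes_{b\in B}I_b$.

By the strong law of large numbers, almost surely

$$\hat p_a^t\to p_a\ \text{ for all } a\in S,\qquad\text{and}\qquad a^t\in S\ \text{ for all large } t. \tag{1}$$

A random set of rounds is *negligible* if its expected number of elements below $T$ is $o(T)$. By bounded convergence, a set that almost surely has density zero is negligible. Regret is sub-linear exactly when the non-optimal pulls are negligible.

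### 2.2 Probability of a Record

A *$B$-record* lists a finite, possibly empty, sequence of rewards for each arm outside $B$. Let $m_I$ be the $\sigma$-finite measure on $B$-records that equals $\bigotimes_{a\notin B}I_a^{\otimes k_a}$ on the records with lengths $k=(k_a)_{a\notin B}$. For $B=A$ there is a single record, of mass 1. On the event $S=B$, let $Z$ be the record of all rewards returned by the abandoned arms.

The following is an infinite-horizon form of the factorisation in [1, Section 2.2].

**Lemma 1.** *There is a Borel function $g$ from $B$-records to $[0,1]$, depending only on $L$, $B$ and $I_B$, such that for every Borel set $C$,*

$$\mathbb P_{L,I}\{S=B,\ Z\in C\}=\int_C g\,dm_I. \tag{2}$$

*Proof.* Take a record $z$, infinite reward rows $x$ for the arms of $B$, and a seed $\xi$, and run $L$ on these data. Set $\chi(z,x,\xi)=1$ if the run uses every entry of $z$, asks for no further reward outside $B$, and pulls every arm of $B$ infinitely often. Otherwise set $\chi=0$. This function is measurable, since it is defined by countably many operations on finite runs.

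Let $X_B$ be the rows of the table in $B$, and let $z_k$ consist of the first $k_a$ entries of each other row $a$. The event that $S=B$ and that $Z$ lies in $C$ with lengths $k$ is

$$\{z_k\in C,\ \chi(z_k,X_B,\xi)=1\}.$$

Put $g(z)=\mathbb E[\chi(z,X_B,\xi)]$, apply Fubini's theorem, and sum over $k$. □

### 2.3 Two Facts about Random Walks

Let $W_u$ be the sum of the first $u$ terms of an i.i.d. sequence with mean zero.

- **Oscillation** (Chung and Fuchs [6]). Unless the terms are almost surely zero, $\limsup_u W_u=\infty$ almost surely.
- **The Kolmogorov–Erdős–Feller test** [7, 8]. Suppose the terms have variance $\sigma^2>0$ and a finite absolute moment of some order above 2. Let $\varphi$ be eventually positive and non-decreasing. Then $\mathbb P\{W_u>\sqrt u\,\varphi(u)\text{ infinitely often}\}$ is 0 if the series

$$\mathcal K(\varphi,\sigma)=\sum_u\frac{\varphi(u)}{u}\exp\left(-\frac{\varphi(u)^2}{2\sigma^2}\right)$$

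converges, and is 1 if it diverges.

## 3 Necessary and Sufficient Conditions

Fix a family $\mathcal M$. We treat exploration first, then greed, and finally combine the two.

### 3.1 Certified Abandonment

A run with $S=B$ reveals $I_B$ in the limit, but yields only a finite record from the other arms. Call $J\in\mathcal M$ a *rival* of $(I,B)$ if $J_B=I_B$ and $B$ contains no optimal arm of $J$. Rivals are close relatives of the bad sets of Graves and Lai [9] and the decoys of Slivkins, Xu and Zuo [4].

A *certificate* for $(I,B)$ is a Borel set $C$ of $B$-records such that $m_J(C)=0$ for every rival $J$. Rivals and certificates depend on $I$ only through $I_B$.

**Definition 1** ($D1(L,I)$)**.** *For every $B$, there is a certificate $C$ for $(I,B)$ such that*

$$\mathbb P_{L,I}\{S=B,\ Z\notin C\}=0.$$

Call $L$ *safe* if, on every $I\in\mathcal M$, the set $S$ almost surely contains an optimal arm.

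**Lemma 2.** *Every successful algorithm is safe. An algorithm $L$ is safe if and only if $D1(L,I)$ holds for all $I\in\mathcal M$.*

*Proof.* If $S$ contains no optimal arm, the fraction of non-optimal pulls tends to 1. If this event has positive probability, those pulls are not negligible. This proves the first claim.

Suppose $L$ is safe. Fix $(I,B)$, take $g$ from Lemma 1, and let $C=\{g>0\}$. By (2), $\mathbb P_{L,I}\{S=B,Z\notin C\}=0$. Any rival $J$ has the same function $g$, so

$$0=\mathbb P_{L,J}\{S=B\}=\int g\,dm_J.$$

Hence $m_J(C)=0$, and $C$ is a certificate.

Conversely, suppose $D1(L,I)$ holds and $B$ contains no optimal arm of $I$. Then $I$ is itself a rival of $(I,B)$, so the certificate in Definition 1 has $m_I(C)=0$. By (2), $\mathbb P_{L,I}\{S=B\}=0$. □

In the usual models, the certificate can be fixed in advance. Suppose that for each arm $a$, one $\sigma$-finite measure dominates all the laws $I_a$. Then one finite measure $m$ on $B$-records dominates every $m_I$. Certificates for a given $I_B$ are closed under countable unions, so there is one, $C^\star(B,I_B)$, of largest $m$-measure. It contains every other certificate up to an $m$-null set. By (2), $D1$ then says that almost surely

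$$Z\in C^\star(S,I_S).$$

This is a single requirement on the observed history, the same for all algorithms.

We next show that $D1$ is not too permissive: whenever a certificate has positive measure, some successful algorithm abandons the corresponding arms. The first step refines Robbins's device of exploring on a sparse set of rounds [10]. We add a penalty that keeps greedy pulls from reviving abandoned arms.

**Lemma 3.** *For every safe $L$, there is a successful $L'$ under which $S$ has the same law on every $I\in\mathcal M$.*

*Proof.* Algorithm $L'$ runs $L$ on rounds $0,1,4,9,\dots$, showing it only the rewards of those rounds. Let $S_0$ be the survivor set of this embedded run, and let $v_a^t$ be its number of pulls of $a$ before round $t$. On every other round, $L'$ pulls an arm maximising the index

$$\hat p_a^t-\frac1{1+v_a^t},$$

where $\hat p_a^t$ uses the rewards of all rounds.

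Almost surely $S_0$ contains an optimal arm, whose index tends to $p_\star$. If $a$ maximises the index and is pulled infinitely often, its index tends to $p_a-1/(1+v_a^\infty)$. This limit must be at least $p_\star$, so $a$ is optimal and lies in $S_0$. Hence $S=S_0$, and the non-optimal pulls have density zero. □

The second step is a sequential test. A *$B$-test* repeatedly sweeps $B$ and decides after each sweep whether to halt. A *$B$-basic* subset of $\mathcal M$ is one defined by finitely many inequalities

$$\alpha_i<\int f_i\,dI_B^{\otimes k_i}<\beta_i,$$

where each $f_i$ is a Borel function into $[0,1]$. The next lemma is a standard construction of a test of power one; see [11, 12] for related results.

**Lemma 4.** *If $O$ is a countable union of $B$-basic sets, some $B$-test halts almost surely on each $I\in O$, and runs for ever with probability at least $1/2$ on each $I\in\mathcal M\setminus O$.*

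*Proof.* Write $O=\bigcup_jO_j$, and let $j_1,j_2,\dots$ list each index infinitely often. In trial $r$, use fresh sweeps to estimate all the integrals defining $O_{j_r}$ to within $1/r$, with total failure probability at most $2^{-r-1}$. Hoeffding's inequality gives a sample size that works on all instances. Halt if each estimate lies in its interval $(\alpha_i+1/r,\ \beta_i-1/r)$.

Outside $O$, halting requires a failed trial, which has total probability at most $1/2$. On an instance in $O_j$, every sufficiently late trial with $j_r=j$ halts unless it fails. By the Borel–Cantelli lemma, only finitely many trials fail. □

**Lemma 5.** *For $I\in\mathcal M$ and any $B$, the following are equivalent.*

1. *Some successful algorithm has $\mathbb P_I\{S=B\}>0$.*
2. *Some certificate $C$ for $(I,B)$ has $m_I(C)>0$.*
3. *Some successful algorithm has $\mathbb P_I\{S=B\}=1$.*

*Proof.* Statement 3 implies 1, and 1 implies 2 by Lemma 2 and (2).

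Assume 2. After shrinking $C$, we may suppose that all its records have the same lengths $k$. The set $\{J\in\mathcal M:J_B\ne I_B\}$ is a countable union of $B$-basic sets, as we see by comparing distribution functions at rational points. Take its test from Lemma 4, and repeat the following loop.

- Sweep $A$, and then draw a fresh $B$-record with lengths $k$.
- If the record lies in $C$, run a fresh copy of the test until it halts.

On any $J\in\mathcal M$, either the loop repeats for ever and $S=A$, or some test never halts and $S=B$. If the latter has positive probability, then $J_B=I_B$ and $m_J(C)>0$. In that case $J$ is not a rival, so $B$ contains an optimal arm of $J$. The algorithm is therefore safe.

On $I$, each iteration that is reached lasts for ever with probability at least $m_I(C)/2$. So $S=B$ almost surely. Now apply Lemma 3. □

### 3.2 Greed among Survivors

An abandoned arm may keep a misleading empirical mean for ever, so we compare the pulled arm only with survivors. A *tolerance* is a function $w:\{1,2,\dots\}\to[0,\infty)$. Round $t$ is a *$w$-lapse* if some $b\in S$ with $u_b^t\ge1$ satisfies

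$$\hat p^t_{a^t}<\hat p_b^t-w(u_b^t). \tag{3}$$

**Definition 2** ($D2(L,I)$)**.** *Condition $D2_w(L,I)$ holds if the $w$-lapses are negligible. Condition $D2(L,I)$ holds if $D2_\epsilon(L,I)$ holds for every constant $\epsilon>0$.*

When $C1$ holds, $D2_0$ is equivalent to $C2$.

**Lemma 6.** *If $w(u)\to0$, then $D2_w(L,I)$ implies $D2(L,I)$. If $S$ almost surely contains an optimal arm of $I$, then $D2(L,I)$ holds if and only if $R^T_{L,I}=o(T)$.*

*Proof.* Survivors have $u_b^t\to\infty$, so every sufficiently late $\epsilon$-lapse is a $w$-lapse. This gives the first claim.

By (1), for each $\epsilon>0$, almost surely only finitely many optimal pulls are $\epsilon$-lapses. Thus sub-linear regret implies $D2$.

For the converse, take $\epsilon>0$ smaller than every positive gap $p_\star-p_a$. Comparison with an optimal survivor shows, by (1), that almost surely all but finitely many non-optimal pulls are $\epsilon$-lapses. □

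### 3.3 The Size of the Tolerance

Lemma 6 shows that every vanishing tolerance gives a sufficient condition. We now ask which tolerances give a necessary one. The obstacle is that an algorithm can wait until a tied arm looks unusually good, and then leave it untouched for a long time at no cost.

**Lemma 7.** *Let $a\neq b$ be optimal arms of $I$, and suppose that almost surely $\bar X_{b,u}-w(u)>p_\star(I)$ for infinitely many $u$. Then some algorithm satisfies $C1$ and has sub-linear regret on every instance, but violates $D2_w$ on $I$. Indeed, its expected fraction of $w$-lapses on $I$ has limit superior 1.*

*Proof.* By the strong law, we can choose positive $\eta_j\to0$ such that the events

$$G_j=\{|\bar X_{c,u}-p_c(I)|\le\eta_j/2\text{ for all }c\in A,\ u\ge j\}$$

satisfy $\mathbb P_I\{G_j\}\to1$.

The algorithm works in stages. Stage $j$ occupies the rounds in $[t_j,t_{j+1})$, where $t_1=0$ and the deterministic times $t_{j+1}\ge2t_j+n$ are chosen below. The stage opens with a sweep of $A$. Each remaining round has a *nominee*. The nominee is $b$ until $\hat p_b^t-w(u_b^t)$ exceeds the fixed number $p_\star(I)$, and is $a$ for the rest of the stage. The algorithm pulls the nominee if its empirical mean is within $\eta_j$ of the highest. Otherwise it pulls an arm of highest empirical mean.

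On any instance we have $S=A$, and the opening sweeps have density zero. By (1) and $\eta_j\to0$, almost surely only finitely many other pulls are non-optimal. So regret is sub-linear.

Given $t_1,\dots,t_j$, consider on $I$ the version in which stage $j$ never ends. After its opening sweep, every arm has at least $j$ pulls. On $G_j$, the nominee is therefore always pulled, and almost surely it eventually changes to $a$. From then on, $\hat p_b^t-w(u_b^t)$ is frozen strictly above $p_\star$, while $\hat p_a^t\to p_\star$. Hence inequality (3) holds on all late rounds.

Choose $t_{j+1}$ so large that the expected fraction of earlier rounds satisfying (3) for this arm $b$ is at least $\mathbb P_I\{G_j\}-1/j$. The actual algorithm agrees with this version before round $t_{j+1}$ and has $b\in S$. These rounds are therefore $w$-lapses. □

The next lemma shows that, given enough moments, this is the only obstacle. The proof must leave room for the downward fluctuations of the pulled arm, to which (3) grants no tolerance of its own.

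**Lemma 8.** *Suppose $R^T_{L,I}=o(T)$.*

*(a) If $I$ has a unique optimal arm, or all its optimal arms are point masses, then $D2_0(L,I)$ holds.*

*(b) Suppose the optimal arms have finite absolute moments of some order above 2, and their largest standard deviation is $\sigma>0$. If $\varphi$ is positive and non-decreasing with $\mathcal K(\varphi,\sigma)<\infty$, then $D2_w(L,I)$ holds for $w(u)=\varphi(u)/\sqrt u$.*

*Proof.* Non-optimal pulls are negligible. By (1), a sufficiently late optimal pull can satisfy (3) only if $b$ is another optimal arm. In case (a), either no such arm exists or the two empirical means both equal $p_\star$. This proves (a).

For (b), rescale so that $\sigma=1$. Write $\ell(u)=\sqrt{\ln\ln u}$ for $u\ge16$. For optimal $b$, put $Y_{b,u}=\sqrt u\,(\bar X_{b,u}-p_\star)$.

*Step 1: a small margin at all large sample sizes.* Convergence of the series forces $\varphi\to\infty$. Fix $u_1$ with $\varphi(u_1)\ge1$. Since $xe^{-x^2/2}$ decreases for $x\ge1$,

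$$\varphi(u)e^{-\varphi(u)^2/2}\sum_{v=u_1}^u\frac1v\le\mathcal K(\varphi,1).$$

Hence $e^{-\varphi(u)^2/2}\ln u\to0$, and so

$$\varphi(u)\ge\sqrt2\,\ell(u)\quad\text{for all large }u. \tag{4}$$

Let $\psi=\min(\varphi,2\ell)-1/\ell$. This function is non-decreasing and eventually positive, and $\psi^2\ge\min(\varphi,2\ell)^2-4$. For large $u$, it follows that

$$\psi(u)e^{-\psi(u)^2/2}\le e^2\left(\varphi(u)e^{-\varphi(u)^2/2}+\frac{2\ell(u)}{(\ln u)^2}\right).$$

Thus $\mathcal K(\psi,s)$ converges for every $s\in(0,1]$. Apply the integral test to each optimal arm of positive variance; for a point mass, $Y_{b,u}=0$. We obtain an almost surely finite $u_0\ge16$ such that

$$\varphi(u)-Y_{b,u}\ge1/\ell(u)\quad\text{for all optimal }b\text{ and all }u\ge u_0. \tag{5}$$

*Step 2: a uniform margin up to a given horizon.* Fix $K\ge1$, and let $T_1=T/(K\ell(T))^2$. Let $V_T$ be the event that $Y_{b,u}\le\ell(T)$ for all optimal $b$ and all $u\in(T_1,T]$.

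Cover $(T_1,T]$ by $\lceil2\log_2(K\ell(T))\rceil$ intervals of the form $(v,2v]$. For one arm and one interval, Kolmogorov's maximal inequality bounds the probability of a violation by $2v/(v\ell(T)^2)=2/\ell(T)^2$. A union bound gives $\mathbb P\{V_T\}\to1$.

We claim that for large $T$, on $V_T$,

$$\bar X_{b,u}-w(u)\le p_\star-\frac K{\sqrt T}\quad\text{for all optimal }b\text{ and }u_0\le u\le T. \tag{6}$$

The left side equals $p_\star-(\varphi(u)-Y_{b,u})/\sqrt u$. For $u\le T_1$, inequality (5) gives

$$\frac{\varphi(u)-Y_{b,u}}{\sqrt u}\ge\frac1{\ell(T)\sqrt{T_1}}=\frac K{\sqrt T}.$$

For $u>T_1$, inequality (4) and $\ell(T_1)/\ell(T)\to1$ give $\varphi(u)\ge\ell(T)+K$ once $T$ is large. Then $\varphi(u)-Y_{b,u}\ge K$ on $V_T$, and (6) follows because $u\le T$.

*Step 3: counting lapses.* By (1), there is an almost surely finite round $t_0$ from which the following all hold:

- only survivors are pulled;
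- every survivor has at least $u_0$ pulls;
- every optimal survivor has a higher empirical mean than every non-optimal survivor.

On $V_T$, consider a $w$-lapse $t\in[t_0,T)$ on which an optimal arm $a$ is pulled. By (3) and (6),

$$\bar X_{a,u}<p_\star-K/\sqrt T,\qquad\text{where }u=u_a^t.$$

Each pair $(a,u)$ arises on at most one round. For fixed $a$ and $u\ge T/K$, Chebyshev's inequality bounds the probability of the displayed inequality by $T/(uK^2)\le1/K$. Counting the smaller values of $u$ in full, the expected number of such pairs is at most $2nT/K$.

Including the non-optimal pulls, the expected number of $w$-lapses before round $T$ is at most

$$o(T)+\mathbb E[\min(t_0,T)]+T\,\mathbb P\{\neg V_T\}+\frac{2nT}K=o(T)+\frac{2nT}K.$$

Since $K$ was arbitrary, the lapses are negligible. □

### 3.4 Final Results

We can now state the characterisation.

**Theorem 1.** *For every family $\mathcal M$ and every algorithm $L$,*

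$$\forall I\in\mathcal M:R^T_{L,I}=o(T)\quad\iff\quad\forall I\in\mathcal M:D1(L,I)\wedge D2(L,I).$$

*Proof.* By Lemma 2, either side implies that $L$ is safe, and safety implies $D1$ on every instance. For a safe algorithm, Lemma 6 makes $D2(L,I)$ equivalent to $R^T_{L,I}=o(T)$. □

The second theorem says exactly how far the greed condition can be tightened.

**Theorem 2.** *Suppose every reward law in $\mathcal M$ has a finite absolute moment of some order above 2. Let $w(u)=\varphi(u)/\sqrt u\to0$, with $\varphi$ positive and non-decreasing. Theorem 1 remains true on $\mathcal M$ with $D2_w$ in place of $D2$ if and only if*

$$\sum_{u\geq 1}\frac{\varphi(u)}u\exp\left(-\frac{\varphi(u)^2}{2\sigma^2}\right)<\infty$$

*for every $\sigma>0$ that is the standard deviation of a tied arm in some instance of $\mathcal M$.*

*Proof.* By Lemma 6 and Theorem 1, $D1\wedge D2_w$ is always sufficient. If all the series converge, Lemma 8 shows that $D2_w$ is also necessary; note that $D2_0$ implies $D2_w$. If the series diverges for a tied arm $b$, the integral test gives the hypothesis of Lemma 7. That lemma supplies a successful algorithm violating $D2_w$. □

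The third theorem gives the exact range of validity of the conditions in [1].

**Theorem 3.** *Let $\mathcal M$ be any family.*

*(a) Every successful algorithm satisfies $C1$ on all of $\mathcal M$ if and only if, for all $I\in\mathcal M$ and $B\ne A$, every certificate for $(I,B)$ is $m_I$-null.*

*(b) Success is equivalent to $C1\wedge C2$ holding on all of $\mathcal M$ if and only if the criterion in (a) holds and every tied arm is a point mass.*

*Proof.* Part (a) follows from Lemma 5.

For (b), $C1\wedge C2$ is always sufficient, by Lemma 6. If both criteria hold, success implies $C1$ by (a), and then $C2$ by Lemma 8(a). If the first criterion fails, $C1$ is not necessary. If some tied arm is not a point mass, oscillation gives the hypothesis of Lemma 7 with $w=0$, so $C2$ is not necessary. □

Lemma 5 concerns one instance at a time. Our last theorem determines what a single algorithm can abandon on all instances at once. Let $\mathcal T_B$ be the topology on $\mathcal M$ generated by the $B$-basic sets, in the manner of Le Cam and Schwartz [13]. An $F_\sigma$ set is a countable union of closed sets. The use of such sets is borrowed from the work of Dembo and Peres on testing with finitely many errors [14].

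Given sets $F_B\subseteq\mathcal M$, one for each $B$, call $B$ *minimal at $I$* if $I\in F_B$ and $I\notin F_{B'}$ for every non-empty $B'\subsetneq B$.

**Theorem 4.** *Suppose that for each arm $a$, the laws $I_a$, $I\in\mathcal M$, have the same null sets. For each $I$, let $\mathcal W(I)$ be any collection of sets of arms. The following are equivalent.*

1. *Some successful algorithm has $S\in\mathcal W(I)$ almost surely on every $I\in\mathcal M$.*
2. *There are sets $F_B$, each $F_\sigma$ in $\mathcal T_B$ and with $F_A=\mathcal M$, such that for every $I$, each $B$ minimal at $I$ belongs to $\mathcal W(I)$ and contains an optimal arm of $I$.*

*Proof.* Assume 1, and put $F_B=\{I:\mathbb P_I\{S\subseteq B\}>0\}$. If $B$ is minimal at $I$, then $\mathbb P_I\{S=B\}>0$. So $B\in\mathcal W(I)$, and $B$ contains an optimal arm by Lemma 2.

To see that $F_B$ is $F_\sigma$, fix $I^\circ\in\mathcal M$. Given $I$, let $I'$ agree with $I$ on $B$ and with $I^\circ$ elsewhere; it need not belong to $\mathcal M$. Let $H_{s,T}$ be the event that no arm outside $B$ is pulled more than $s$ times in the first $T$ rounds, and let $H_s=\bigcap_TH_{s,T}$. Then $\{S\subseteq B\}=\bigcup_sH_s$.

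The event $H_s$ depends only on the seed, the rows in $B$, and the first $s$ entries of the other rows. The laws of these data under $I$ and $I'$ have the same null sets. Hence

$$F_B=\bigcup_{s,j\geq 1}\ \bigcap_{T\geq 1}\ \{I:\mathbb P_{I'}\{H_{s,T}\}\ge1/j\}.$$

Integrating out the seed and the rows outside $B$ expresses $\mathbb P_{I'}\{H_{s,T}\}$ as $\int f\,dI_B^{\otimes T}$, with $f$ independent of $I$. So each set in braces is closed.

Now assume 2. The laws $I_B$ are dominated by one Borel probability measure, so they form a separable space under total variation distance. The $B$-basic sets are open for this distance. By the Lindelöf property, every $\mathcal T_B$-open set is therefore a countable union of $B$-basic sets.

Write $F_B=\bigcup_{j\ge1}F_{B,j}$ with each $F_{B,j}$ closed. Define a $B$-test that picks $j$ with probability $2^{-j}$ and runs the test of Lemma 4 for $\mathcal M\setminus F_{B,j}$. It runs for ever with positive probability exactly when $I\in F_B$. For $B=A$, use the test that never halts.

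Define a recursive procedure $\mathrm{Run}(B)$ as follows.

- Start a fresh copy of the $B$-test, and return if it ever halts.
- After each sweep at which the test does not halt, call $\mathrm{Run}(B')$ for every non-empty $B'\subsetneq B$ in turn.

Each test sees only its own sweeps, and $\mathrm{Run}(B)$ pulls only arms of $B$. Our algorithm is $\mathrm{Run}(A)$.

Without changing the law of the history, assign in advance to the $i$-th call of $\mathrm{Run}(B)$ its own seed and its own infinite sequence of sweep rewards, independently over $(B,i)$. Call $(B,i)$ *endless* if the test never halts on these data. By independence, almost surely, for every $B$, an endless pair $(B,i)$ exists if and only if $I\in F_B$.

The calls that start and never return form a finite nested chain. Let $\mathrm{Run}(B)$ be the innermost. All its subcalls return, so its test performs infinitely many sweeps without halting. Thus $S=B$ and $I\in F_B$.

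For each non-empty $B'\subsetneq B$, infinitely many calls of $\mathrm{Run}(B')$ are made, and all of them return. So no pair $(B',i)$ is endless, and $I\notin F_{B'}$. Hence $S$ is almost surely minimal at $I$. The algorithm is therefore safe and has $S\in\mathcal W(I)$. Lemma 3 completes the proof. □

## 4 Discussion

We close by applying the theorems in three settings.

### 4.1 Bernoulli Arms, with Mean 1 Allowed

Take the full Bernoulli family $[0,1]^n$, for which [1] gives no characterisation. If $B$ contains an arm of mean 1, then $(I,B)$ has no rivals, so $D1$ places no restriction on the event $S=B$.

Otherwise, for $B\ne A$, give all arms outside $B$ a mean in $(\max_{b\in B}p_b,1)$. This produces a rival under which every 0-1 record has positive mass. So $D1$ requires $\mathbb P\{S=B\}=0$.

The largest standard deviation of a tied arm is $1/2$. Theorems 1 and 2 thus show that an algorithm succeeds on $[0,1]^n$ if and only if, on every instance,

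- almost surely, either every arm survives or some survivor never returns a 0; and
- $D2_w$ holds.

Here $w$ is any tolerance as in Theorem 2 with $\sum_u\varphi(u)e^{-2\varphi(u)^2}/u<\infty$. For example, the tolerance given for large $u$ by

$$w(u)=\sqrt{\frac{\ln\ln u+c\ln\ln\ln u}{2u}}$$

yields a correct characterisation exactly when $c>3/2$.

On $[0,1)^n$, the first condition reduces to $C1$, and the threshold is the same. This is the sharp correction of Theorem 1 of [1].

### 4.2 Other Reward Laws

Suppose each arm's law is chosen freely from a given class. If $(I,B)$ has a rival $J$ with $I_a\ll J_a$ for all $a\notin B$, then its certificates are $m_I$-null. Such a rival exists for every $I$ and every $B\neq A$ in each of the following classes.

- Gaussian laws: raise the mean of an arm outside $B$.
- Uniform laws on $[0,\theta]$, $\theta>0$: raise $\theta$ for an arm outside $B$.
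- All laws with finite mean: mix the law of an arm outside $B$ with a point mass at a large reward.

In these classes, success is equivalent to $C1\wedge D2$.

The absence of a largest mean does not, however, make $C1$ necessary. Consider uniform laws on $[\theta,\theta+1]$, $\theta\in\mathbb R$. The records in which every arm outside $B$ has returned a reward of at most $\max_{b\in B}p_b-1/2$ form a certificate. It has positive measure whenever all those arms are non-optimal. By Lemma 5, a successful algorithm can then abandon them almost surely.

### 4.3 Finitely Many Mistakes

Theorem 4 also decides when non-optimal pulls can stop altogether.

**Corollary 1.** *In the setting of Theorem 4, suppose every instance has a unique optimal arm. Some algorithm almost surely makes only finitely many non-optimal pulls on every instance if and only if, for each arm $a$, the set $\mathcal M_a=\{I\in\mathcal M:a\text{ is optimal}\}$ is $F_\sigma$ in $\mathcal T_{\{a\}}$.*

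*Proof.* Such an algorithm is necessarily successful, so we apply Theorem 4 with $\mathcal W(I)=\{\{a\}\}$ for $I\in\mathcal M_a$. Some set is minimal at every $I$, and $I\in F_{\{a\}}$ makes $\{a\}$ minimal. Statement 2 therefore forces $F_{\{a\}}=\mathcal M_a$. Conversely, take $F_{\{a\}}=\mathcal M_a$, $F_A=\mathcal M$, and all other $F_B$ empty. □

For a finite family of unit-variance Gaussian instances, this criterion says that each arm's mean determines whether it is optimal. That is the self-identifiability condition of [4], imposed on every instance.

For infinite families, self-identifiability is not enough. Take two Bernoulli arms, with $p_1\in[0.4,0.6]$, and with $p_2=0.2$ if $p_1$ is rational and $p_2=0.8$ otherwise. The topology $\mathcal T_{\{a\}}$ is generated by $p_a$, since the defining integrals are polynomials in $p_a$. The rationals are $F_\sigma$, so finitely many mistakes suffice, much as in Cover's test for a rational mean [15].

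Now exchange the values $0.2$ and $0.8$. Either arm's mean still identifies the optimal arm. But by Baire's theorem, the irrationals in $[0.4,0.6]$ are not $F_\sigma$. Every algorithm therefore has, on some instance, a positive probability of making infinitely many non-optimal pulls.

## References

[1] S. Kalyanakrishnan. Necessary and sufficient conditions for achieving sub-linear regret in stochastic multi-armed bandits. Note, November 2019.

[2] S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38, 2000.

[3] V. Boone. The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437.

[4] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure. arXiv:2503.04010.

[5] A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

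[6] K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. *Memoirs of the AMS* 6, 1951.

[7] W. Feller. The law of the iterated logarithm for identically distributed random variables. *Annals of Mathematics* 47, 1946.

[8] U. Einmahl. The Darling–Erdős theorem for sums of i.i.d. random variables. *Probability Theory and Related Fields* 82, 1989.

[9] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35, 1997.

[10] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS* 58, 1952.

[11] K. Genin and K. T. Kelly. The topology of statistical verifiability. arXiv:1707.09378.

[12] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

[13] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* 31, 1960.

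[14] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics* 22, 1994.

[15] T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics* 1, 1973.
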